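\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newcommand{\T}{^{\mathrm T}}
\newcommand{\Rb}{\mathbb R}
\newcommand{\hl}{h^{\mathrm{lin}}}

\begin{document}

\title{Convergence of Discounted Consensus ADMM for Swarms:\\
A Penalty Perspective}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This article gives a short proof of the convergence result of Abdul, Saravanos
and Theodorou for distributed robust trajectory optimization. Their method is
a consensus Alternating Direction Method of Multipliers (ADMM) with linearized
nonconvex constraints and a discounted dual update. The existing proof
constructs a primal-dual merit function from a regularized Lagrangian, and
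needs an advance bound on the dual variables. We instead eliminate the dual
variable by one substitution. What remains is a descent relation for the
ordinary quadratic penalty function, which is evidently bounded below. The
argument uses only convexity and elementary inequalities. It also covers all
discounting parameters in $(0,1)$ and weakens the empirical assumption of the
original result. An example shows that the resulting threshold is sharp.
\end{abstract}

\section{Introduction}

Planning safe trajectories for a swarm leads to optimization problems that are
both large and nonconvex. Their size calls for distributed methods such as
consensus ADMM \cite{boyd}, while collision avoidance puts them outside the
classical convergence theory of these methods.

Abdul, Saravanos and Theodorou \cite{ast} treat such problems under bounded
and stochastic disturbances. Their algorithm linearizes the concave part of
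each constraint at every iteration, as in inner approximation methods
\cite{marks,tran}, and multiplies the dual variable by $1-\delta$ before
updating it. The principal result of their analysis
\cite[Section V-B and Appendix D]{ast} is as follows. For $\delta\in(0,1/2]$,
and under an inequality observed in their experiments, the increments of the
shared and dual variables are square-summable, and the limit of the iterates
is a $\delta\rho^{-1}\|\lambda^*\|$-approximate stationary point. Here $\rho$
is the penalty parameter and $\lambda^*$ is the dual limit.

Discounted dual updates were analyzed earlier by Hajinezhad and Hong
\cite{hh}, Yang et al.\ \cite{yang}, and Kong and Monteiro \cite{km}, for
constraint sets that do not change between iterations. These works use a merit
function made of an augmented Lagrangian, a negative multiple of
$\|\lambda\|^2$, and squared increments. Sun and Sun \cite{sun} obtain a merit
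function that dominates a quadratic penalty, but they reverse the sign of the
dual step. Lin et al.\ \cite{lin} recently treated the undiscounted update
under a subtransversality condition and a large penalty. None of these results
covers the algorithm of \cite{ast}.

The only proof we know for that algorithm is the one in \cite{ast}, which
follows \cite{yang}. It bounds the dual variables, bounds a regularized
Lagrangian from below, and estimates its change under each of the three
updates. It then derives a recursion for the dual increments and combines
everything into a merit function. Three propositions of \cite{yang} are
imported along the way. The contributions of the present article are as
follows.
\begin{enumerate}
\item We prove the result without these steps and without any imported lemma.
The dual update is used to remove the dual variable from the optimality
conditions, after which a quadratic penalty function telescopes. Boundedness
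of the dual variables becomes a consequence of the proof.
\item The same proof allows every $\delta\in(0,1)$ and a weaker form of the
empirical assumption.
\item We show that this assumption cannot be dropped and that our threshold in
it cannot be lowered. We also show that two premises which \cite{ast} uses
tacitly in passing to the limit are needed.
\end{enumerate}
Testing two consecutive subproblems at each other's solutions is an idea we
keep from \cite{ast,yang}. Summing the resulting inequalities along a linear
recursion is in the spirit of \cite{lrp}, and the final passage to the limit
is standard. The new step is the elimination in Section~\ref{sec:elim}.

\noindent\textit{\textbf{Organization of Paper:}}
Section~\ref{sec:problem} states the problem, and Section~\ref{sec:framework}
states the algorithm and the theorem. Section~\ref{sec:proof} contains the
entire proof. Section~\ref{sec:need} discusses the assumptions through
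examples, which are verified in the Appendix and are not used in the proof.

\noindent\textit{\textbf{Notations:}}
Norms and inner products are Euclidean, and vector inequalities hold
componentwise. For any sequence, $\Delta a^l=a^{l+1}-a^l$. Our
$A,B,\alpha,r^l,\hat r^l$ are the
$\mathbf C_y,\mathbf C_g,\alpha_\delta,r_h^l,\hat r_h^l$ of \cite{ast}.

\section{Problem Statement}\label{sec:problem}

\subsection{Problem Formulation}

We work with the compact form of the swarm problem for which the convergence
result is derived in \cite[Problem 4]{ast}.

\begin{problem}[Nonconvex Consensus Problem]\label{prob}
Find $y\in\Rb^n$ and $\nu$ that solve
\[
\min\ f(y)\quad\mathrm{s.t.}\quad
g(y)\le0,\qquad h(y)-\tilde h(y)\le0,\qquad Ay=B\nu .
\]
The function $f$ and all components of $g,h,\tilde h$ are real-valued and
convex, $f$ is bounded below, and $B$ has full column rank.
\end{problem}

Let $Y=\{y: g(y)\le0,\ h(y)\le\tilde h(y)\}$, which is a closed set. The
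analysis in \cite{ast} uses gradients of all the data. We only require
$\tilde h$ to be continuously differentiable near $Y$ and near the initial
point. The constraints linearized at $\bar y$ are $G(y;\bar y)\le0$, where
\[
G(y;\bar y)=\begin{bmatrix}g(y)\\ \hl(y;\bar y)\end{bmatrix},\qquad
\hl(y;\bar y)=h(y)-\tilde h(\bar y)-\nabla\tilde h(\bar y)\T(y-\bar y).
\]
They are convex in $y$, and they imply $y\in Y$ because $\tilde h$ is convex.

In the swarm problem, $y$ collects the policies, slack variables and local
copies of all agents, and $f$ is the control effort. The vector $Ay$ consists
of the shared positions and deviation bounds, and $\nu$ holds their consensus
values. Each component of $\tilde h$ is the distance from a shared position to
an obstacle or to another shared position. In particular, $\tilde h$ depends
on $y$ only through $Ay$.

\subsection{Approximate Stationary Points}

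As in \cite{ast,yang}, a triple $(y^*,\nu^*,\mu)$ is an
\emph{$\epsilon$-approximate stationary point} if it satisfies the
Karush--Kuhn--Tucker (KKT) conditions of Problem~\ref{prob} with the consensus
constraint relaxed to $\|Ay^*-B\nu^*\|\le\epsilon$. The other conditions are
that $y^*\in Y$, that $B\T\mu=0$, and that for some multiplier
$\vartheta=[\vartheta_g;\vartheta_h]\ge0$,
\begin{equation}\label{eq:stat}
f(y^*)-f(y)+\ip{\mu}{A(y^*-y)}\le\ip{\vartheta}{G(y;y^*)}
\qquad\text{for all }y .
\end{equation}
Inequality \eqref{eq:stat} combines the two usual conditions. At $y=y^*$ it is
complementary slackness. Given that, it says that $y^*$ minimizes the convex
function $f(y)+\ip{\mu}{Ay}+\ip{\vartheta}{G(y;y^*)}$, which for
differentiable data means
\[
\nabla f(y^*)+A\T\mu+\nabla g(y^*)\vartheta_g
+\big(\nabla h(y^*)-\nabla\tilde h(y^*)\big)\vartheta_h=0 .
\]

\section{Distributed Optimization Framework}\label{sec:framework}

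\subsection{Algorithm}

Fix $\rho>0$, $\delta\in(0,1)$ and $(y^0,\nu^0,\lambda^0)$ with
$B\T\lambda^0=0$. For $l=0,1,\dots$, the algorithm of \cite{ast} performs
three steps.
\begin{enumerate}
\item Local update: $y^{l+1}$ minimizes
$f(y)+\ip{\lambda^l}{Ay-B\nu^l}+\frac\rho2\|Ay-B\nu^l\|^2$ subject to
$G(y;y^l)\le0$.
\item Global update: $B\nu^{l+1}$ is the orthogonal projection of $Ay^{l+1}$
onto $\operatorname{Im}B$.
\item Discounted dual update:
$\lambda^{l+1}=(1-\delta)\lambda^l+\rho(Ay^{l+1}-B\nu^{l+1})$.
\end{enumerate}

\subsection{Assumptions}

The first assumption is used throughout the analysis in \cite{ast}.

\begin{assumption}\label{as:kkt}
For each $l\ge1$, the local update returns a solution $y^l$ with a KKT
multiplier $\vartheta^l=[\vartheta^l_g;\vartheta^l_h]\ge0$.
\end{assumption}

Thus $y^l\in Y$ for $l\ge1$. With $p^l=\lambda^{l-1}+\rho(Ay^l-B\nu^{l-1})$,
the KKT conditions of the local update take the same form as \eqref{eq:stat}:
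\begin{equation}\label{eq:kkt}
f(y^l)-f(y)+\ip{p^l}{A(y^l-y)}\le\ip{\vartheta^l}{G(y;y^{l-1})}
\qquad\text{for all }y .
\end{equation}
The second assumption concerns the quantities
\[
r^l=\ip{\vartheta_h^{l+1}}{h(y^l)-\tilde h(y^l)}\le0,\qquad
\hat r^l=\ip{\vartheta_h^l}{\hl(y^{l+1};y^{l-1})},\qquad l\ge1 .
\]

\begin{assumption}\label{as:emp}
For some $\alpha>0$ satisfying
\begin{equation}\label{eq:thr}
(2\alpha+1)\,\delta(1+\delta)>2,
\end{equation}
the partial sums of $R^l=(1+\alpha)r^l+\alpha\hat r^l$ are bounded above.
\end{assumption}

The empirical assumption of \cite{ast} is that $R^l\le0$ for all large $l$,
where $2\alpha\delta(1+\delta)>2-\delta$. It implies Assumption~\ref{as:emp},
since the left side of \eqref{eq:thr} then exceeds $2+\delta^2$.

\subsection{Convergence Result}

\begin{theorem}\label{thm}
Under Assumptions~\ref{as:kkt} and~\ref{as:emp}, the following hold.
\begin{enumerate}
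\item[(i)] The sequences $f(y^l)$, $Ay^l-B\nu^l$ and $\lambda^l$ are bounded,
and
\[
\sum_l\big(\|A\Delta y^l\|^2+\|B\Delta\nu^l\|^2+\|\Delta\lambda^l\|^2\big)
<\infty .
\]
\item[(ii)] Let $(y^*,\nu^*,\lambda^*)$ be the limit of the iterates. Then
$(y^*,\nu^*,(1+\delta)\lambda^*)$ is a
$\delta\rho^{-1}\|\lambda^*\|$-approximate stationary point of
Problem~\ref{prob}, unless $\|\vartheta^l\|\to\infty$. This exception cannot
occur if $G(\hat y;y^*)<0$ for some $\hat y$.
\end{enumerate}
If $\tilde h$ depends on $y$ only through $Ay$, as in the swarm problem, then
(ii) holds along every convergent subsequence.
\end{theorem}

\begin{remark}
Theorem~\ref{thm} contains the result of \cite{ast}. The proof there also
takes the existence of the limit as given, and it passes to the limit in the
KKT conditions, which presupposes that the multipliers do not diverge.
Proposition~\ref{prop:limit} shows that the statement is false if either
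premise is omitted. For differentiable data, the existence of $\hat y$ is the
Mangasarian--Fromovitz constraint qualification at $y^*$.
\end{remark}

\section{Convergence Analysis}\label{sec:proof}

\subsection{Sketch of the Analysis}

We add two instances of \eqref{eq:kkt}, substitute the dual update, and sum
over $l$. Dividing $f,\lambda^l,\vartheta^l$ by $\rho$, we may take $\rho=1$.
Put
\[
z^l=B\nu^l,\qquad e^l=Ay^l-z^l,\qquad w^l=\delta\Delta\lambda^l,\qquad
\kappa=1+\frac1\delta,\qquad \gamma=\frac1\delta-1 .
\]
The quantity that will telescope is the quadratic penalty
\[
F^l=f(y^l)+\frac\kappa2\|e^l\|^2\ \ge\ \inf f .
\]
By the global update, $e^l\perp\operatorname{Im}B$ for $l\ge1$. By the dual
update, $\lambda^l\perp\operatorname{Im}B$ for $l\ge0$.

We may also take $\alpha\le\gamma$. Indeed, lowering $\alpha$ does not
increase $R^l/\alpha=(1+1/\alpha)r^l+\hat r^l$, because $r^l\le0$, and at
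$\alpha=\gamma$ the left side of \eqref{eq:thr} is $2+\delta-\delta^2>2$.
Hence $\beta=(\gamma-\alpha)/\delta\ge0$.

\subsection{Weighted Optimality Relation}

Let $l\ge1$. Apply \eqref{eq:kkt} at iteration $l+1$ with $y=y^l$, and at
iteration $l$ with $y=y^{l+1}$. Since $g\le0$ at both points, the right sides
are at most $r^l$ and $\hat r^l$. Adding the two inequalities with weights
$1+\alpha$ and $\alpha$ gives
\begin{equation}\label{eq:two}
f(y^{l+1})-f(y^l)+\ip{(1+\alpha)p^{l+1}-\alpha p^l}{A\Delta y^l}\le R^l .
\end{equation}

\subsection{Elimination of the Dual Variable}\label{sec:elim}

The definition of $p^l$ and the dual update can be written as
\begin{equation}\label{eq:ids}
p^{l+1}=\lambda^l+e^l+A\Delta y^l,\qquad
p^l=\lambda^{l-1}+e^l+\Delta z^{l-1},\qquad
\lambda^l=\frac{e^l}{\delta}-\gamma\Delta\lambda^{l-1}.
\end{equation}
The last identity gives
$(1+\alpha)\lambda^l-\alpha\lambda^{l-1}=e^l/\delta-\beta w^{l-1}$, so
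\[
(1+\alpha)p^{l+1}-\alpha p^l
=\kappa e^l+(1+\alpha)A\Delta y^l-\alpha\Delta z^{l-1}-\beta w^{l-1}.
\]
Insert this into \eqref{eq:two}. Using the orthogonal decomposition
$A\Delta y^l=\Delta z^l+\Delta e^l$ and
$2\ip{e^l}{\Delta e^l}=\|e^{l+1}\|^2-\|e^l\|^2-\|\Delta e^l\|^2$, we obtain
\begin{equation}\label{eq:descent}
\Delta F^l+(1+\alpha)\|\Delta z^l\|^2
+\Big(1+\alpha-\frac\kappa2\Big)\|\Delta e^l\|^2
\le R^l+\alpha\ip{\Delta z^{l-1}}{\Delta z^l}
+\beta\ip{w^{l-1}}{\Delta e^l}.
\end{equation}

\subsection{Summability of the Increments}

All sums below run over $1\le l\le L$, and $O(1)$ denotes a constant
independent of $L$. Let $S_z=\sum\|\Delta z^l\|^2$ and
$S_e=\sum\|\Delta e^l\|^2$. Subtracting consecutive dual updates gives
$w^l=(1-\delta)w^{l-1}+\delta\Delta e^l$. By convexity,
$\|w^l\|^2\le(1-\delta)\|w^{l-1}\|^2+\delta\|\Delta e^l\|^2$, which sums to
\begin{equation}\label{eq:avg}
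\sum\|w^{l-1}\|^2\le S_e+\|w^0\|^2/\delta .
\end{equation}
Now sum \eqref{eq:descent}. By Assumption~\ref{as:emp}, the bound
\eqref{eq:avg} and $2\ip ab\le\|a\|^2+\|b\|^2$, the right sides add up to at
most $\alpha S_z+\beta S_e+O(1)$. Therefore
\[
F^{L+1}+S_z+c\,S_e\le O(1),\qquad
c=1+\alpha-\frac\kappa2-\beta
=\frac{(2\alpha+1)\delta(1+\delta)-2}{2\delta^2}>0 .
\]
Since $f$ is bounded below, $f(y^{L+1})$, $e^{L+1}$, $S_z$ and $S_e$ are
bounded. Then $\sum\|A\Delta y^l\|^2=S_z+S_e$ is bounded, $\Delta\lambda^l$ is
square-summable by \eqref{eq:avg}, and $\lambda^l$ is bounded by
\eqref{eq:ids}. This proves (i).

\subsection{Stationarity of the Limit}

By (i) and \eqref{eq:ids}, $e^l\to\delta\lambda^*$ and
$p^l\to(1+\delta)\lambda^*$. Thus $Ay^*-B\nu^*=\delta\lambda^*$. Moreover,
$y^*\in Y$, $B\T\lambda^*=0$, and $G(y;y^{l-1})\to G(y;y^*)$ for every $y$.
Unless $\|\vartheta^l\|\to\infty$, a subsequence of $\vartheta^l$ converges,
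and along it \eqref{eq:kkt} tends to \eqref{eq:stat} with
$\mu=(1+\delta)\lambda^*$. If $G(\hat y;y^*)<0$, take $y=\hat y$ in
\eqref{eq:kkt}. The left side is bounded, and the right side is eventually at
most $-\eta\|\vartheta^l\|$ for a fixed $\eta>0$, so $\vartheta^l$ is bounded.
This proves (ii).

Along a convergent subsequence, only the limit $G(y;y^{l-1})\to G(y;y^*)$
needs justification. If $\tilde h$ depends only on $Ay$, then $G(y;\bar y)$
depends on $\bar y$ only through $A\bar y$. We may then replace $y^{l-1}$ by
$y^l-A^+A\Delta y^{l-1}$, where $A^+$ is the pseudoinverse, and this point
tends to $y^*$ by (i). \hfill$\square$

\begin{remark}
Affine equalities, or any other convex constraints, may be kept in a closed
convex set $X$ instead of being listed in $g$. One then requires
\eqref{eq:stat} and \eqref{eq:kkt} only for $y\in X$, and takes $\hat y\in X$.
The proof is unchanged, and these constraints need not be strictly feasible.
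\end{remark}

\section{Necessity of the Assumptions}\label{sec:need}

Like the original result, Theorem~\ref{thm} rests on an assumption about the
iterates. For Problem~\ref{prob} in general this assumption cannot be dropped,
and the constant in \eqref{eq:thr} is optimal.

\begin{proposition}\label{prop:sharp}
Let $\delta\in(0,1)$ and $\alpha>0$ satisfy $(2\alpha+1)\delta(1+\delta)<2$.
There is a feasible instance of Problem~\ref{prob}, with differentiable data
and $A=I$, on which the algorithm has a nonconstant periodic orbit that
satisfies Assumption~\ref{as:kkt} and has $R^l<0$ for all $l$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:sharp}.
\end{proof}

The next statement concerns the two premises of Theorem~\ref{thm}(ii).

\begin{proposition}\label{prop:limit}
Each of the following occurs for an instance of Problem~\ref{prob} with
quadratic $f$ and smooth constraints, on a run that satisfies
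Assumption~\ref{as:kkt} and has $R^l\le0$ for all $l$ and all $\alpha>0$.
\begin{enumerate}
\item[(a)] The iterates have no accumulation point.
\item[(b)] The iterates converge with $\lambda^*=0$, but the limit is not a
stationary point.
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:limit}.
\end{proof}

\section{Conclusion}

A discounted dual variable equals a multiple of the consensus residual, up to
a multiple of its own increment. This identity reduces the convergence
analysis of \cite{ast} to one summation for a quadratic penalty function, and
it yields the sharp threshold in the empirical assumption. We have not treated
equality in \eqref{eq:thr}. It would also be useful to find conditions on the
obstacles that guarantee Assumption~\ref{as:emp} before the algorithm is run.

\appendices

\section{Proof of Proposition~\ref{prop:sharp}}\label{app:sharp}

Identify $\Rb^2$ with $\mathbb C$, so that $\ip uv=\operatorname{Re}(u\bar v)$.
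Let $\phi=2\pi/N$, $\omega=\exp(\mathrm i\phi)$ and
$\tau=1+(\omega-1+\delta)^{-1}=\kappa-\mathrm i\phi/\delta^2+O(\phi^2)$. Then
\[
a:=\operatorname{Re}[\tau(1-\omega)]
=\Big(\frac\kappa2-\frac1{\delta^2}\Big)\phi^2+O(\phi^3),\qquad
b:=\operatorname{Re}[\tau(1-\bar\omega)]
=\Big(\frac\kappa2+\frac1{\delta^2}\Big)\phi^2+O(\phi^3).
\]
The hypothesis says that $(2\alpha+1)\kappa/2<\delta^{-2}$. We can therefore
fix $N$ so large that $a<0$ and $(1+\alpha)a+\alpha b<0$.

For $j$ modulo $N$, define the affine functions
\[
u_j(x)=\ip{\tau\omega^{j+1}}{x-\omega^{j+1}},\qquad
v_j(x)=M\big(1-\ip{\omega^j}{x}\big).
\]
At $\omega^j,\omega^{j+1},\omega^{j+2}$, the function $u_j$ takes the values
$-a,0,-b$. In particular $u_j>v_j$ at $\omega^j$. Choose $M>0$ so large that
$v_j>u_j$ at every other $N$th root of unity. Let
\[
\varphi_j=\tfrac12\big(u_j+v_j+\psi(u_j-v_j)\big),
\]
where $\psi(t)=|t|$ for $|t|\ge\eta$ and $\psi(t)=(t^2+\eta^2)/(2\eta)$
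otherwise. Each $\varphi_j$ is convex and continuously differentiable. For
small $\eta>0$, it equals $u_j$ near $\omega^j$ and $v_j$ near the other
roots.

Consider two agents, $y=(y_1,y_2)\in\mathbb C^2$, with $f=0$, $\rho=1$, $A=I$
and $B\nu=(\nu,\nu)$. There is no $g$, we set $h=0$, and $\tilde h$ has the
components $\varphi_j(y_1)$ and $\varphi_j(-y_2)$. The problem is feasible
because $\varphi_j(0)\ge v_j(0)>0$. We claim that
\[
y^l=(\omega^l,-\omega^l),\qquad \nu^l=0,\qquad \lambda^l=(\tau-1)y^{l+1}
\]
is an orbit. The global update holds by symmetry, and the dual update holds
because $(\tau-1)(\omega-1+\delta)=1$. The local update of the first agent is
\[
\min_x\ \ip{(\tau-1)\omega^{l+1}}{x}+\tfrac12|x|^2
\quad\mathrm{s.t.}\quad u_l(x)\ge0,\qquad v_j(x)\ge0\quad(j\not\equiv l).
\]
The point $\omega^{l+1}$ is feasible, $u_l$ vanishes there, and the gradient
of the objective there is $\tau\omega^{l+1}=\nabla u_l$. It is therefore the
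unique solution, with multiplier $1$ on $u_l$ and $0$ on the other
constraints. The second agent is symmetric. Finally,
$r^l=-2u_l(\omega^l)=2a$ and $\hat r^l=-2u_{l-1}(\omega^{l+1})=2b$, so
$R^l<0$. \hfill$\square$

\section{Proof of Proposition~\ref{prop:limit}}\label{app:limit}

In both examples $y=(s,t)\in\Rb^2$, $A=B=I$, $\rho=1$ and $y^0=\nu^0=(1,0)$.
Thus $\lambda^l=0$ and $\nu^l=y^l$ for every $\delta$.

(a) Take $f=s^2$ and $g=\exp(t)-s$, with no nonconvex constraints, so that
$R^l=0$. The local problems are strongly convex and strictly feasible, which
gives Assumption~\ref{as:kkt}. By Theorem~\ref{thm}, an accumulation point
would be a KKT point of this convex problem, and hence a minimizer. However,
the infimum $0$ is not attained.

(b) Take $f=\frac12\big((s+1)^2+t^2\big)$ and two touching circular obstacles,
given by $h_\pm=1$ and $\tilde h_\pm=s^2+(t\mp1)^2$. At $y^l=(s_l,0)$ with
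$s_l>0$, the linearized constraints are $s_l^2-2s_ls\pm2t\le0$. Both are
active at $(s_l/2,0)$, where the local objective has gradient $(1,0)$. Hence
$y^{l+1}=(s_l/2,0)$, and both multipliers equal $1/(4s_l)$. This gives
$r^l=-s_l/2$ and $\hat r^l=s_l/2$, so $R^l=-s_l/2<0$. The iterates tend to the
origin. There $\nabla f=(1,0)$, while the constraint gradients are $(0,\pm2)$,
so no KKT multiplier exists. \hfill$\square$

\end{document}
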